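# Sharp sample sizes for PAC learning with malicious misclassification noise

Claude

*Autonomous unpublished manuscript*

*Keywords:* Concept learning; Noise; PAC learning; Sample complexity; Minimizing disagreements

## 1. Introduction

A learner with unreliable labels seldom knows how the wrong labels were chosen. In this paper we ask how many extra examples this ignorance costs in the PAC model.

Angluin and Laird [1] showed that minimizing disagreements learns any class of $N$ concepts when each label is reversed at random with probability $\nu<1/2$. Sloan [17, Theorem 9] proved that their sample size also suffices for malicious misclassification, where an adversary chooses the affected labels. Laird [12] reduced that size to order $\ln(N/\delta)/(\varepsilon(1-2\nu)^2)$, and this order is optimal in the worst case [2,10]. Later bounds, which also cover infinite classes, hold up to constant factors [15,20]; Diochnos [8] gives a recent survey. The best explicit leading term that we know of is
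$$\frac{\ln N}{\varepsilon\,\bigl(1-2\sqrt{\nu(1-\nu)}\bigr)},$$
which is about $2\ln N/(\varepsilon(1-2\nu)^2)$ at high noise rates. The same constant appears in on-line learning [3,19].

Sloan's theorem compares the two kinds of noise for one algorithm, and that algorithm turns out not to be optimal. Here we compare them for optimal learners.

Our main result is that minimizing disagreements needs only half as many examples, as $\nu\to1/2$, once each concept is given a suitable handicap. The new rule still outputs a concept from the class, and it tolerates an adversary who sees the whole sample before choosing any label. For an adversary who labels the examples as they are drawn, which is Sloan's formal model, we give an algorithm with the optimal leading constant at every noise rate. Its remainder term also has the optimal order, uniformly in all parameters. The matching lower bound uses only random noise. Thus in both cases malice costs nothing in the leading term.

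## 2. Definitions and notation

### 2.1. PAC learning of concepts

Let $C$ be a class of $N\ge2$ concepts, viewed as $\{0,1\}$-functions on a domain, and put $L=\ln N$. The target $c\in C$ and the distribution $P$ on the domain are unknown. The *error* of a $[0,1]$-valued function $f$ is $\operatorname{err}(f)=\mathrm E_{x\sim P}|f(x)-c(x)|$. Learners may toss coins, but their final hypotheses are $\{0,1\}$-valued. We count examples and place no limit on running time.

**Definition 1.** The *optimal sample size* $m(O)=m(N,\varepsilon,\delta,O)$ for noise of type $O$ is the least $m$ with the following property. Every class of $N$ concepts has a learner that uses at most $m$ examples and, for every target, distribution and adversary, outputs an $h$ with $\Pr[\operatorname{err}(h)>\varepsilon]\le\delta$.

### 2.2. Noise

Fix $0<\nu<1/2$. Instances are drawn independently from $P$, and each is independently *marked* with probability $\nu$. Unmarked instances receive their correct labels. The learner does not see the marks. We consider three treatments of the marked instances.

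- Under $\mathrm{RMC}_\nu$ [1], every marked instance receives the wrong label.
- Under $\mathrm{MMC}_\nu$ [17], an adversary labels each marked instance when it is drawn. The adversary knows $c$, $P$, all earlier events and the state of the learner.
- Under $\mathrm{MMC}^*_\nu$, the adversary first sees all instances and marks of the sample, and then labels the marked instances. Sloan's proof also covers this stronger adversary.

Clearly $m(\mathrm{RMC}_\nu)\le m(\mathrm{MMC}_\nu)\le m(\mathrm{MMC}^*_\nu)$. An adversary can ignore marks, so our algorithms need only an upper bound $\nu$ on the noise rate. The marks themselves must be random. If the adversary could choose them, as in [17, Corollary 10], it could make a large sample agree with any concept whose error lies strictly between $\varepsilon$ and $\nu$.

We write $\beta=1-2\nu$ and
$$\kappa=\kappa(\beta)=\ln2+\nu\ln\nu+(1-\nu)\ln(1-\nu)=\sum_{k\ge1}\frac{\beta^{2k}}{2k(2k-1)},$$
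$$B=1-2\sqrt{\nu(1-\nu)}=1-\sqrt{1-\beta^2}.$$
Thus $\kappa$ is the capacity of the binary symmetric channel. Comparison of power series gives
$$\beta^2/2\le\kappa\le B\le\beta^2. \tag{1}$$
We write $\mathrm{KL}$ for relative entropy and $\mathrm{kl}(p,q)$ for its value on two coins. Pinsker's inequality states that $\mathrm{kl}(p,q)\ge2(p-q)^2$.

### 2.3. Minimizing disagreements

Once the $m$ instances of a sample are fixed, each concept may be regarded as a string in $\{0,1\}^m$. Let $d$ denote Hamming distance. If $y$ is the string of observed labels, the disagreement number of $b\in C$ is $d(b,y)$.

**Definition 2.** A *handicap* is a function $\phi:C\to\mathbb R$ that may depend on $\nu$ and on the instances, but not on the labels. An algorithm *minimizes handicapped disagreements* if it outputs some $b\in C$ that minimizes $d(b,y)+\phi(b)$.

If the labels are wrong at the positions indicated by $z\in\{0,1\}^m$, the *advantage* of $b$ over $c$ is
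$$A(c,b,z)=d(c,c\oplus z)-d(b,c\oplus z)=\sum_{i:\,b_i\ne c_i}(2z_i-1).$$
Sloan's key observation is that $A$ is nondecreasing in $z$. Hence no adversary can give $b$ an advantage greater than $A(c,b,Z)$, where $Z$ is the string of marks.

## 3. Misclassification noise results

For comparison, we first state the earlier result with the constant that Chernoff's method gives.

**Theorem 3** (Angluin and Laird; Laird; Sloan). *Minimizing disagreements learns $C$ from $\lceil\ln(N/\delta)/(\varepsilon B)\rceil$ examples of $\mathrm{MMC}^*_\nu$.*

Indeed, a concept of error $p$ has nonnegative advantage with probability at most $(1-pB)^m$, and a union bound finishes the proof. Theorem 12 will show that the constant $B$ cannot be improved for this algorithm. Handicaps do improve it:

**Theorem 4.** *For every class $C$ of $N$ concepts there is a handicap with the following property. If a sample of size*
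$$m\ \ge\ \frac{\Bigl((1+2\beta)\sqrt{\ln N}+13\sqrt{\ln(3/\delta)}\Bigr)^2}{\varepsilon\beta^2}$$
*is drawn from $\mathrm{MMC}^*_\nu$, then with probability at least $1-\delta$ every concept that minimizes handicapped disagreements has error at most $\varepsilon$.*

**Remark.** As $\nu\to1/2$, the coefficient of $\ln N$ is $(1+o(1))/(\varepsilon\beta^2)$, against $(2+o(1))/(\varepsilon\beta^2)$ in Theorem 3. It is the smaller of the two for every $\nu\ge0.4$.

The union bound is tight when the target is surrounded by many unrelated competitors. Lemma 6 shows that the competitors cannot all be surrounded in the same way, and duality turns this fact into a handicap. Before proving it, we state the concentration inequality that we will need.

**Lemma 5** ([4, Theorem 6.7]). *Let $M$ be a function of independent bits $Z_1,\dots,Z_m$, and let $M_i$ be its minimum over the $i$th bit, with the other bits fixed. If always $\sum_i(M-M_i)^2\le v$, then $\Pr[M>\mathrm EM+t]\le e^{-t^2/(2v)}$ for all $t>0$.*

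**Lemma 6.** *Let $0<\gamma\le1/2$ and $\mu=(1-\gamma)/2$. Let $c$ and $c'$ be random members of a set of at most $N$ strings in $\{0,1\}^m$, both with the same distribution $\pi$. Let $Z$ be independent of $c$ and consist of independent bits of mean $\mu$. Then, however $c'$ depends on $(c,Z)$,*
$$\mathrm E\,A(c,c',Z)\le\frac{(1+\gamma)L}{2\gamma(2+\gamma)}.$$

**Proof.** Let $a=\mathrm EA(c,c',Z)$; we may assume $a\ge0$. Put $Y=c\oplus Z$ and $\lambda=\ln((1-\mu)/\mu)\ge2\gamma$. Define
$$W(y\mid b)=\mu^{d(b,y)}(1-\mu)^{m-d(b,y)},\qquad R(y)=\sum_b\pi(b)W(y\mid b),\qquad \iota(b,y)=\ln\frac{W(y\mid b)}{R(y)}.$$
Thus $R$ is the distribution of $Y$, and $I=\mathrm E\,\iota(c,Y)$ is the mutual information of $c$ and $Y$. Also $\mathrm E\,\iota(c',Y)=I+\lambda a$.

Let $D$ be the expected relative entropy of the conditional distribution of $Y$ given $c'$, with respect to $W(\cdot\mid c')$. The mutual information of $c'$ and $Y$ equals $D+\mathrm E\,\iota(c',Y)$ and is at most $L$. Therefore
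$$I+D+\lambda a\le L. \tag{2}$$
We will show that
$$a\le\frac{1+\gamma}{\gamma}\sqrt{ID}. \tag{3}$$
By (2), $2\sqrt{ID}\le I+D\le L-2\gamma a$. So (3) gives $(2+\gamma)a\le(1+\gamma)L/(2\gamma)$, as required.

To prove (3) we use a sequential coupling in the manner of Marton [14]. Let $Z'=Y\oplus c'$ and
$$q_i=\Pr[Z'_i=1\mid c',Z'_1,\dots,Z'_{i-1}].$$
By the chain rule and Pinsker's inequality,
$$\sum_i\mathrm E(q_i-\mu)^2\le D/2. \tag{4}$$
Realize the pair $(c',Z')$ using independent uniform variables $U_1,\dots,U_m\in[0,1]$, independent of $c'$, by setting $Z'_i=1$ when $U_i\le q_i$. Set $Z^0_i=1$ when $U_i\le\mu$, and let $Y^0=c'\oplus Z^0$. Because $c'$ has distribution $\pi$, the pair $(c',Y^0)$ is distributed as $(c,Y)$. Hence
$$\lambda a=\mathrm E[\iota(c',Y)-\iota(c',Y^0)].$$

Let $w(b)=\pi(b)W(Y^0\mid b)/R(Y^0)$, and let $p_i$ be the $w$-weight of the strings $b$ with $b_i\ne c'_i$. By Jensen's inequality,
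$$\iota(c',Y)-\iota(c',Y^0)=-\ln\sum_bw(b)\exp\Bigl(2\lambda\sum_{i:\,b_i\ne c'_i}(Z'_i-Z^0_i)\Bigr)\le2\lambda\sum_ip_iZ^0_i(1-Z'_i).$$
Condition on $c'$, $Z^0$ and $U_1,\dots,U_{i-1}$. This fixes $p_i$ and $q_i$. If $Z_i^0=1$, then $U_i$ is uniform on $[0,\mu]$, so $Z'_i=0$ with probability $(\mu-q_i)^+/\mu$. Moreover $q_i$ is independent of $Z^0_i$. The Cauchy–Schwarz inequality and (4) now give
$$a\le2\sum_i\mathrm E\bigl[p_i(\mu-q_i)^+\bigm|Z^0_i=1\bigr]\le\sqrt{2VD},\qquad V=\sum_i\mathrm E[p_i^2\mid Z^0_i=1]. \tag{5}$$

It remains to bound $V$. Let $s=s_i$ be the probability that $c'_i=1$, given all bits of $Y^0$ except the $i$th. Put $x=2s-1$ and $r=(1+\gamma x)/2$, so that $r$ is the corresponding probability that $Y^0_i=1$. Given those bits and $Z^0_i=1$, Bayes' rule shows that $p_i^2$ has mean
$$s\Bigl(\frac{(1-s)(1-\mu)}{1-r}\Bigr)^2+(1-s)\Bigl(\frac{s(1-\mu)}{r}\Bigr)^2=(1+\gamma)^2s(1-s)\,\frac{1-(2\gamma-\gamma^2)x^2}{(1-\gamma^2x^2)^2}.$$
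The last fraction is at most 1, because $2\gamma-\gamma^2\ge2\gamma^2$.

On the other hand, the entropy of $Y^0$ is at least the sum of the entropies of its bits, each conditioned on all the others. Subtracting the entropy of $Z^0$ and using Pinsker's inequality, we get
$$I\ge\sum_i\mathrm E\bigl[s\,\mathrm{kl}(1-\mu,r)+(1-s)\,\mathrm{kl}(\mu,r)\bigr]\ge2\gamma^2\sum_i\mathrm E[s_i(1-s_i)].$$
Thus $V\le(1+\gamma)^2I/(2\gamma^2)$, and (5) yields (3). $\square$

**Lemma 7.** *Fix the instances, and let $Z$ be the string of marks. Put $K=(2+\beta)/\beta$ and $T=(1+\beta)^2L/\beta^2$. There is a handicap $\phi$ such that the quantities*
$$G(c,b,Z)=d(c,b)+K\bigl(A(c,b,Z)+\phi(c)-\phi(b)\bigr)$$
*satisfy $\mathrm E\max_{b\in C}G(c,b,Z)\le T$ for every $c\in C$.*

**Proof.** Consider the joint distributions of triples $(c,Z,c')$ in which $Z$ is independent of $c$ and consists of independent bits of mean $\nu$. They form a polytope $\mathcal Q$.

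Take a member of $\mathcal Q$ in which $c$ and $c'$ have the same distribution. Let $\gamma=\beta/2$ and $\tau=\gamma/(1+\beta)$. Obtain $\tilde Z$ from $Z$ by changing each 0 to 1 independently with probability $\tau$. Then $\tilde Z$ is independent of $c$, and its bits are independent with mean $(1-\gamma)/2$. Furthermore,
$$\mathrm E[2\tilde Z_i-1\mid c,Z,c']=(1-\tau)(2Z_i-1)+\tau,$$
and $(1-\tau)/\tau=K$. So Lemma 6 gives
$$\mathrm E[d(c,c')+KA(c,c',Z)]=\frac{\mathrm EA(c,c',\tilde Z)}{\tau}\le\frac{(1+\beta)(1+\gamma)L}{2\gamma^2(2+\gamma)}\le T.$$

The left side is a linear function on $\mathcal Q$. We have bounded it subject to the linear constraints $\Pr[c=b]=\Pr[c'=b]$ for $b\in C$. These constraints are feasible, since $c'=c$ satisfies them. By linear programming duality there are multipliers $K\phi(b)$ for the constraints such that $\mathrm EG(c,c',Z)\le T$ on all of $\mathcal Q$. Now let $c$ be constant and let $c'$ maximize $G(c,\cdot,Z)$. $\square$

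**Proof of Theorem 4.** Use the handicap of Lemma 7, and let $\Lambda=\ln(3/\delta)$. Fix the target $c$ and the instances. If $b$ minimizes handicapped disagreements, then monotonicity of the advantage gives $A(c,b,Z)+\phi(c)-\phi(b)\ge0$, whatever the adversary does. Hence $G(c,b,Z)\ge d(c,b)$.

For $r>T$, let $M$ be the maximum of $G(c,b,Z)$ over all $b$ with $d(c,b)\le2r$. Then $\mathrm EM\le T$. Each function in this maximum is affine in $Z$, with at most $2r$ nonzero coefficients, all equal to $2K$. By considering a function that attains the maximum, we see that Lemma 5 applies with $v=8K^2r$. A minimizer $b$ with $r<d(c,b)\le2r$ forces $M>r$, so one exists with probability at most
$$\exp\Bigl(-\frac{(r-T)^2}{16K^2r}\Bigr).$$

Let $r_0=(\sqrt T+4K\sqrt\Lambda)^2$. Then $(r_0-T)^2/r_0\ge16K^2\Lambda$, and $(r-T)^2/r$ at least doubles when $r$ doubles. Summing over $r=2^jr_0$, we find that some minimizer has $d(c,b)>r_0$ with probability at most $\sum_{j\ge0}e^{-2^j\Lambda}\le2\delta/3$.

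Now let the instances be random. Since $K\le3/\beta$, the assumption on $m$ implies
$$\sqrt{m\varepsilon}\ge\sqrt{r_0}+\sqrt{L+\Lambda}.$$
If $\operatorname{err}(b)>\varepsilon$, Chernoff's method with $e^t=\sqrt{m\varepsilon/r_0}$, together with $t\le e^t-1$, gives
$$\Pr[d(c,b)\le r_0]\le e^{tr_0-m\varepsilon(1-e^{-t})}\le e^{-(\sqrt{m\varepsilon}-\sqrt{r_0})^2}\le\frac{\delta}{3N}.$$
A union bound over $b$ completes the proof. $\square$

### 3.1. Arbitrary noise rates

Against $\mathrm{MMC}_\nu$ we can reach the optimal constant at every noise rate, by using hypotheses from outside $C$.

**Theorem 8.** *For all $N$, $\varepsilon$, $\delta$ and $\nu$,*
$$m(\mathrm{MMC}_\nu)\le\frac{\bigl(\sqrt{\ln N}+2\sqrt{\ln(2/\delta)}\bigr)^2}{2\varepsilon\kappa}+2.$$

The algorithm has two stages (see Fig. 1). The first uses exponential weights, as in [3], followed by an on-line to batch conversion (cf. [13]). The weights are tempered as in Gallager's proof of the coding theorem [9]. For noiseless data, the idea of charging randomized mistakes to information gained appears in [11]; see also [5]. The second stage rounds the resulting function at random. Rounding needs extra care at heavy instances (see, e.g., [16]), and we handle them with one further reweighting.

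We identify instances on which every concept takes the same value, so the domain is finite. For $0<\rho\le1$ define
$$s=\frac1{1+\rho},\qquad u=(1-\nu)^s,\qquad v=\nu^s,\qquad\theta=2-2^{1-\rho}(u+v)^{1+\rho}.$$
For $p\in[0,1]$ and $b\in\{0,1\}$ define
$$z_1=pu+(1-p)v,\qquad z_0=pv+(1-p)u,$$
$$F_b=uz_b^\rho+vz_{1-b}^\rho,\qquad\psi(p)=\frac{1-F_0}{2-F_0-F_1}.$$

> **Algorithm** Weight-and-Round
>
> **Inputs:** $\varepsilon$, $\delta$, $\nu$, and access to $\mathrm{MMC}_\nu$.
>
> 1. Set $\Lambda:=\ln(2/\delta)$, $\rho:=\min\{1,\frac12\sqrt{\Lambda/L}\}$ and $\lambda:=(\rho L+\Lambda)/\varepsilon$. Set $n:=\lceil\lambda/\theta\rceil$, $k:=\lceil\lambda/B\rceil$ and $r:=\sqrt{\nu/(1-\nu)}$. Give each concept weight $1/N$.
> 2. For $t=1,\dots,n$ do the following. Set $f_t(x):=\psi(p)$, where $p$ is the total weight of the concepts containing $x$. Draw an example. Multiply the weights of the concepts that agree with it by $u$ and the other weights by $v$. Normalize the weights.
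> 3. Set $f:=(f_1+\dots+f_n)/n$.
> 4. Draw $k'$ from the Poisson distribution of mean $k$, conditioned on $k'\le k$. Draw $k'$ new examples, and let $n_y(x)$ count the copies of $(x,y)$ among them.
> 5. Independently for each $x$, set $h(x):=1$ with probability $\dfrac{f(x)r^{n_0(x)}}{f(x)r^{n_0(x)}+(1-f(x))r^{n_1(x)}}$, and $h(x):=0$ otherwise. **Output** $h$.

*Fig. 1. The algorithm for Theorem 8.*

We first estimate $\theta$. Since $\binom{s}{2j}\le-s(1-s)/(2j(2j-1))$ for $j\ge1$,
$$1-\frac\theta2=\Bigl(\frac{(1+\beta)^s+(1-\beta)^s}2\Bigr)^{1/s}\le\bigl(1-s(1-s)\kappa\bigr)^{1/s}\le\frac1{1+(1-s)\kappa}.$$
Hence $\theta>0$ and
$$2\kappa/\theta\le2+1/\rho. \tag{6}$$

**Lemma 9.** *The first stage satisfies $\mathrm E\,e^{\theta n\operatorname{err}(f)}\le N^\rho$.*

**Proof.** By convexity, $z_0^{1+\rho}+z_1^{1+\rho}\le u^{1+\rho}+v^{1+\rho}=1$. Hölder's inequality then gives $F_b\le1$. By concavity,
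$$F_0+F_1=(u+v)(z_0^\rho+z_1^\rho)\le2-\theta.$$
It follows that $\psi(p)\in[0,1]$ and $F_b\le1-\theta|\psi(p)-b|$.

Let $w_t$ be the weight of the target after round $t$. Condition on the past and on the $t$th instance, whose true label we call $b$. The ratio $(w_{t-1}/w_t)^\rho$ equals $(z_b/u)^\rho\le1$ if the label is correct, and $(z_{1-b}/v)^\rho\ge1$ otherwise. The second case has probability at most $\nu$. So the mean of the ratio is at most
$$(1-\nu)(z_b/u)^\rho+\nu(z_{1-b}/v)^\rho=F_b.$$
Averaging over the instance, its mean given the past is at most $1-\theta\operatorname{err}(f_t)$. Thus $w_t^{-\rho}\exp\bigl(\theta\sum_{j\le t}\operatorname{err}(f_j)\bigr)$ is a supermartingale with initial value $N^\rho$. The lemma follows, since $w_n\le1$ and $\sum_t\operatorname{err}(f_t)=n\operatorname{err}(f)$. $\square$

**Lemma 10.** *Conditionally on the first stage, $\mathrm E\,e^{Bk\operatorname{err}(h)}\le2e^{Bk\operatorname{err}(f)}$.*

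**Proof.** Fix $x$, and let $a=|f(x)-c(x)|$. Suppose that $x$ appears in Step 4 with $n^+$ correct labels and $n^-$ wrong ones. Then $h(x)$ is wrong with probability $\omega(r^{n^+-n^-})$, where
$$\omega(R)=\frac{aR}{1-a+aR}$$
is nondecreasing and concave. The coins of Step 5 are tossed after the adversary's last move. So, for any instances and marks, the expectation to be bounded is largest when every marked label is wrong, and we assume that this is the case.

A Poisson variable with integer mean $k$ is at most $k$ with probability at least $1/2$ [18]. At the cost of a factor 2 we may therefore drop the conditioning in Step 4. All the counts are then independent Poisson variables. With $t=BkP(x)$ we have
$$\mathrm E\,r^{n^+-n^-}=\exp\bigl(kP(x)((1-\nu)r+\nu/r-1)\bigr)=e^{-t}.$$
By Jensen's inequality, the factor that $x$ contributes to the expectation is at most
$$1+(e^t-1)\,\omega(e^{-t})=\frac1{1-a+ae^{-t}}\le e^{at}.$$
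Multiplying over $x$ proves the lemma. $\square$

**Proof of Theorem 8.** We have $\lambda\le Bk$ and $\lambda\le\theta n$. Jensen's inequality and the two lemmas give
$$\mathrm Ee^{\lambda\operatorname{err}(h)}\le2\,\mathrm Ee^{\lambda\operatorname{err}(f)}\le2N^\rho.$$
Hence $\Pr[\operatorname{err}(h)>\varepsilon]\le2N^\rho e^{-\lambda\varepsilon}=\delta$.

The algorithm draws at most $n+k$ examples. If $\rho<1$, then (1) and (6) give
$$2\varepsilon\kappa(n+k-2)\le(\rho L+\Lambda)(4+1/\rho)=(\sqrt L+2\sqrt\Lambda)^2.$$
If $\rho=1$, then $\theta=B$ and $\Lambda\ge4L$. The left side is then at most $4(L+\Lambda)\le(\sqrt L+2\sqrt\Lambda)^2$. $\square$

### 3.2. Lower bounds

Random noise alone forces these sample sizes. The proof adapts the strong converse and the change of measure used in channel coding [7]. Gentile and Helmbold [10] earlier applied information theory to lower bounds of this kind.

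**Theorem 11.** *If $\varepsilon\le1/4$ and $\delta\le1/2$, then*
$$\sqrt{2\varepsilon\kappa\,m(\mathrm{RMC}_\nu)}\ \ge\ \sqrt{\ln N}+\tfrac1{50}\sqrt{\ln(1/\delta)}-9.$$

**Proof.** Let $C$ consist of the coordinate functions $c_i(x)=x_i$ on $\{0,1\}^N$. Suppose that $m$ examples suffice, and put $S=2\varepsilon\kappa m$ and $\Lambda=\ln(1/\delta)$.

Given $L^{-1/2}\le\eta\le1/4$, let $q=2\varepsilon/(1-\eta)\le2/3$. Under $P$, an instance is *active* with probability $q$, and is then uniform on the cube. Otherwise it is the zero string. A hypothesis $h$ with error at most $\varepsilon$ for $c_i$ satisfies $\mathrm E[(2h(x)-1)(2x_i-1)]\ge\eta$ under the uniform distribution. By Bessel's inequality, this holds for at most $\eta^{-2}\le L$ indices $i$.

Let $P_i$ be the distribution of the sample under target $c_i$, with the active examples flagged. For $0\le t<1$, define a weakened distribution $Q_i$ as follows. If $\beta\ge1/2$, replace $q$ by $(1-t)q$. Otherwise replace $\beta$ by $(1-t)\beta$ on the active examples. Call the resulting parameters $q'$ and $\beta'$. Errors are still measured under $P$. We have
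$$J:=mq'\kappa(\beta')\le\frac{(1-t)S}{1-\eta},\qquad\mathrm{KL}(Q_i\|P_i)\le\frac{24t^2S}{1-\eta}. \tag{7}$$
The first bound follows from the series for $\kappa$. For the second, bound relative entropy by $\chi^2$. This gives $t^2q/(1-q)$ per example in the first case and $t^2q\beta^2/(1-\beta^2)$ in the second. By (1), each is at most $24t^2q\kappa$.

*Claim. If $J+3\sqrt J\le L-2\sqrt L$, then for some $i$ the learner fails on $c_i$ with $Q_i$-probability greater than $1/2$.*

To see this, let $U$ be $Q_i$ with the active labels replaced by fair coins. It does not depend on $i$, so for some $i$ the learner succeeds on $c_i$ with $U$-probability at most $L/N$. Under $Q_i$, the quantity $\ln(Q_i/U)$ is a sum of $m$ independent terms with values in $\{0,\ln(1\pm\beta')\}$, and its mean is $J$. Since $y\ln^2y\le(y-1)^2$, its variance is at most $mq'\beta'^2\le2J$. By Chebyshev's inequality, the $Q_i$-probability of success is at most
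$$\tfrac29+e^{J+3\sqrt J}L/N\le\tfrac29+Le^{-2\sqrt L}\le\tfrac29+e^{-2}<\tfrac12.$$
This proves the claim. We now distinguish three cases.

*Case 1: $\sqrt\Lambda\le250$.* It suffices to show that $\sqrt S\ge\sqrt L-4$. Suppose not, and take $\eta=L^{-1/2}$ and $t=0$. Then
$$\sqrt J\le\sqrt L\,\frac{1-4\eta}{1-\eta}\le\sqrt L-3.$$
The claim applies and contradicts $\delta\le1/2$.

*Case 2: $250<\sqrt\Lambda\le10\sqrt L$.* Take $\eta=\sqrt{\Lambda/L}/50$, so that $5/\sqrt L<\eta\le1/5$, and take $t=4\eta$. It suffices to show that $S\ge(1+\eta)^2L$. Suppose not. Since $(1-4\eta)(1+\eta)^2\le(1-\eta)^2$, (7) gives $J\le(1-\eta)L\le L-5\sqrt L$. By the claim, some failure event has $Q_i$-probability above $1/2$ and $P_i$-probability at most $\delta$. By data processing and (7),
$$\Lambda/2-\ln2\le\mathrm{KL}(Q_i\|P_i)\le384\eta^2\cdot1.8L<0.28\Lambda,$$
which is impossible.

*Case 3: $\sqrt\Lambda>\max\{250,10\sqrt L\}$.* Use instead the distribution with weight $2\varepsilon$ on $(1,0,\dots,0)$ and the rest on the zero string. No hypothesis succeeds on both $c_1$ and $c_2$. The two sample distributions have Hellinger affinity $(1-2\varepsilon B)^m$, and the two error probabilities of any test sum to at least half its square. Hence
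$$2\delta\ge\tfrac12(1-2\varepsilon B)^{2m}\ge\tfrac12e^{-8S}.$$
So $\sqrt S\ge\sqrt\Lambda/3\ge\sqrt L+\sqrt\Lambda/50$. $\square$

**Remark.** For $\varepsilon\le1/4$ and $\delta$ below an absolute constant, Theorems 8 and 11 give
$$m(\mathrm{MMC}_\nu)=\frac{\ln N+\Theta\bigl(\sqrt{\ln N\,\ln(1/\delta)}+\ln(1/\delta)\bigr)}{2\varepsilon\kappa},$$
with absolute constants in the $\Theta$. In particular, a bound with the optimal leading constant cannot omit the mixed term.

Next we show that a change of algorithm was necessary. For noise that also corrupts instances, Cesa-Bianchi et al. [6] likewise found that minimizing disagreements can waste examples.

**Theorem 12.** *Fix $\nu$ and $0<\alpha<1$. For every sufficiently small $\varepsilon$ there are classes of $N$ concepts, with targets and distributions, for which the following holds. On $m=\lfloor(1-\alpha)\ln N/(\varepsilon B)\rfloor$ examples from $\mathrm{RMC}_\nu$, every concept with minimal disagreement number has error above $\varepsilon$, with probability tending to 1 as $N\to\infty$.*

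**Proof.** Let the target be the zero function and the other concepts be $x_1,\dots,x_{N-1}$. Let the bits of an instance be independent with mean $a=(1+\alpha/2)\varepsilon$. Every concept other than the target then has error above $\varepsilon$.

The labels are independent of the instances, and with probability tending to 1 they include $(\nu+o(1))m$ ones. Condition on such labels. Put $\sigma=\sqrt{\nu(1-\nu)}$ and $j=\lfloor\sigma am\rfloor$. The concept $x_i$ beats the target if it equals 1 on exactly $j+1$ positive examples and $j$ negative examples. These events are independent for different $i$. By Stirling's formula each has probability $e^{-m(\chi+o(1))}$, where
$$\chi=\nu\,\mathrm{kl}(\sigma a/\nu,\,a)+(1-\nu)\,\mathrm{kl}(\sigma a/(1-\nu),\,a).$$
As $a\to0$ we have $\mathrm{kl}(ya,a)/a\to y\ln y-y+1$, and so $\chi/a\to1-2\sigma=B$. For small $\varepsilon$ this gives $m\chi\le(1-\alpha^2)\ln N$. Hence some $x_i$ beats the target with probability tending to 1. $\square$

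The factor lost by minimizing disagreements is thus $2\kappa/B$. It exceeds 1 for every $\nu$, tends to $2\ln2$ as $\nu\to0$, and tends to 2 as $\nu\to1/2$.

Combining our bounds, we obtain the form of Sloan's theorem for optimal learners.

**Corollary 13.** *Let $N\to\infty$, and let $\varepsilon\le1/4$, $\delta\le1/2$ and $\nu$ vary with $N$ in any way such that $\ln(1/\delta)=o(\ln N)$. Then*
$$m(\mathrm{MMC}_\nu)=(1+o(1))\,m(\mathrm{RMC}_\nu)=(1+o(1))\frac{\ln N}{2\varepsilon\kappa}.$$
*The same holds for $\mathrm{MMC}^*_\nu$ if $\nu\to1/2$ or $\nu\to0$.*

**Proof.** The first statement follows from Theorems 8 and 11. If $\nu\to1/2$, then $2\kappa/\beta^2\to1$, and the second follows from Theorems 4 and 11.

Suppose that $\nu\to0$. Draw the sample and find a concept $b$ with minimal disagreement number. A concept at Hamming distance $j$ from $c$ has nonnegative advantage with probability at most $(4\nu)^{j/2}$. So, except with probability $\delta/2$,
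$$d(b,c)\le\ell:=\frac{2\ln(2N/\delta)}{\ln(1/(4\nu))}.$$
Relabel the sample according to $b$, and reverse each new label independently with probability $\mu=1/\ln(1/\nu)$. Run Weight-and-Round on the result, with noise rate $\mu$ and confidence parameter $\delta'=\mu^\ell\delta/2$.

For fixed instances and any $b$ with $d(b,c)\le\ell$, each label string is at most $\mu^{-\ell}$ times as likely as it is under $\mathrm{RMC}_\mu$. The total failure probability is therefore at most $\delta/2+\mu^{-\ell}\delta'=\delta$. Finally, $\ln(1/\delta')=o(\ln N)$, and the capacities at rates $\mu$ and $\nu$ both tend to $\ln2$. So Theorem 8 gives the stated sample size. $\square$

One case remains open. For $\mathrm{MMC}^*_\nu$ at a fixed noise rate, we know the leading constant only to lie between the lower bound of Theorem 11 and our upper bounds. These meet at both ends of the noise range. We do not know whether seeing the whole sample helps the adversary in between.
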